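\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem*{AIa}{Assumption I1}
\newtheorem*{AIb}{Assumption I2}
\newtheorem*{AIc}{Assumption I3}
\newtheorem*{AId}{Assumption I4}
\newtheorem*{ACa}{Assumption C1}
\newtheorem*{ACb}{Assumption C2}
\newtheorem*{ACc}{Assumption C3}
\newtheorem*{ACd}{Assumption C4}
\newtheorem*{ASa}{Assumption S1}
\newtheorem*{ASb}{Assumption S2}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Identification and Estimation of Nonseparable Age--Period--Cohort Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
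\maketitle

\begin{abstract}
Age, period, and cohort effects cannot be separated in an additive model, and the available results for nonseparable panel data models do not apply, because everyone ages at the same pace.
We show that the difficulty is essentially a consequence of additivity.
In our model, age and period act on a scalar unobservable through unknown increasing functions, and each cohort has its own unknown distribution of that unobservable.
Repeated cross-sections reveal finitely many increasing maps that generalize the second differences of the age profile.
Under a condition that excludes oscillation, all three effects are point identified if and only if two of these maps fail to commute.
Four ages and three periods can be enough.
Under further regularity conditions, every identified model can be estimated nonparametrically at the rate $\sqrt{n}$.
We provide an asymptotically normal estimator, a bootstrap, and confidence sets that remain valid when identification fails.
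We also treat panel data in which aging is subject to random shocks.
There, with four periods and no oscillation, identification fails only for a latent linear autoregression.
\end{abstract}

\section{Introduction}

The subject of this paper is the nonseparable model
\begin{equation}
Y_{it}=m_t\big(h(X_{it},U_{it})\big),\qquad X_{it}=t-C_i,\qquad t=1,\dots,T, \label{model}
\end{equation}
where $Y_{it}$ is a scalar outcome, $C_i$ is the cohort of individual $i$, $X_{it}$ is age, and $U_{it}$ is a scalar unobservable.
The unknown functions $m_t$ and $h(x,\cdot)$ are strictly increasing.
The distribution of $U_{it}$ is constant over time within a cohort, and may differ across cohorts in any way.
In a wage equation, $U_{it}$ is an endowment, $h$ turns it into human capital at a given age, and $m_t$ is the price schedule of year $t$, in the spirit of Juhn, Murphy, and Pierce (1993).
Age may also stand for tenure or for time since treatment.
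A special case is the additive model
\begin{equation}
Y_{it}=\xi_t+\mu_{X_{it}}+\alpha_i+\epsilon_{it}. \label{additive}
\end{equation}

Model (\ref{additive}) is not identified.
For any $s$, we can add $st$ to $\xi_t$, subtract $sx$ from $\mu_x$, and subtract $sC_i$ from $\alpha_i$ without changing the outcome.
This is the age--period--cohort problem (Mason et al., 1973; Heckman and Robb, 1985), and it reappears in fully dynamic event studies (Borusyak, Jaravel, and Spiess, 2024).
Second differences of the effects are identified, but their trends are not (McKenzie, 2006; Kuang, Nielsen, and Nielsen, 2008).
Researchers therefore assume a flat spot in the age profile (Heckman, Lochner, and Taber, 1998), impose a structural life-cycle model (Schulhofer-Wohl, 2018), or report bounds (Browning, Crawford, and Knoef, 2012).

The literature on nonseparable panel data models does not cover (\ref{model}) either.
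Hoderlein and White (2012) and Chernozhukov et al.\ (2015) recover time effects from stayers, whose explanatory variables do not change.
D'Haultf\oe uille, Hoderlein, and Sasaki (2023), from whom we take the form $m_t(h(x,u))$, need a rank at which the explanatory variable is unchanged, and Chen (2026) needs individuals for whom it changes arbitrarily little.
Ishihara (2020) dispenses with stayers by composing the quantile--quantile maps of Athey and Imbens (2006) along chains in the support of $(X_{i1},X_{i2})$.
However, when $X_{i2}=X_{i1}+1$, those chains never leave the cohort in which they start.

We compose the same maps in a different way.
Following the maps of one sequence of ages forward in time, and those of another sequence backward, cancels the period effects.
We call the resulting map a \emph{contrast}.
In (\ref{additive}), the contrasts are translations by sums of second differences of $\mu_x$.
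We show that the identified set corresponds exactly to the maps that commute with all contrasts.
The unidentified trend in (\ref{additive}) therefore reflects the fact that translations commute.

Our main identification result is that, in the absence of oscillation, commutativity is the only obstacle: $m_t$, $h$, and the cohort distributions are identified if and only if some two contrasts do not commute.
This is a condition on observable distributions.
When the contrasts have no common fixed point, it fails only if they are all translations on some scale.
No flat spot, normalization of a trend, or parametric form is needed.

In the estimation part, we must solve a functional equation for $m_2$ whose coefficients are estimated.
We show that this problem is well posed, even though the parameter space imposes no smoothness.
Under regularity conditions, this gives a dichotomy: either the model is not identified, or all of its components can be estimated at the rate $\sqrt n$, uniformly on compact sets.
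We also construct an asymptotically normal estimator that requires no optimization.
Finally, for panel data, we allow aging to be a nonlinear random process and again characterize the unidentified cases.

Two further lines of work are close to ours.
First, additive benchmarks are known to be exceptional elsewhere, notably in hedonic models (Ekeland, Heckman, and Nesheim, 2004).
Beutner, Reese, and Urbain (2017) and Hunt and Blake (2020) study identification in bilinear age--period--cohort models of mortality rates.
Those models specify the form of the interactions and the scale of the outcome, whereas (\ref{model}) leaves all three functions and the scale unknown.
Second, Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015) identify triangular models by iterating quantile--quantile maps, and the latter use the theorems of H\"older and Denjoy, as we do.
In their problem, dense orbits suffice for identification, whether or not the maps commute.
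In ours, the unknown function conjugates one group of maps to another, and dense orbits do not suffice.

Section 2 presents the identification results, and Section 3 develops estimation and inference.
Section 4 introduces random shocks to aging, and Section 5 concludes.
Appendix 1 proves the theorems, and Appendix 2 proves the lemmas on which they rest.

\section{Identification}

We omit the subscript $i$ and write $h_x\equiv h(x,\cdot)$.
For ages $x=1,\dots,A$ and periods $t=1,\dots,T$, where $A\ge2$ and $T\ge3$, we observe the distribution function $F_{x,t}$ of $Y_t$ given $C=t-x$.
Repeated cross-sections are thus sufficient.

Let $\mathcal H$ be the group of increasing homeomorphisms of $\R$, and let $\mathcal D$ be the subgroup of twice continuously differentiable maps with positive derivative.
We write $fg$ for the composition $f\circ g$, $f^k$ for the $k$-th iterate, and $\Fix f$ for the set of fixed points of $f$.

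\begin{AIa}
For all $t$ and $x$, $m_t\in\mathcal D$ and $h_x\in\mathcal D$.
\end{AIa}

\begin{AIb}
The distribution function $G_c$ of $U_t$ given $C=c$ does not depend on $t$.
It is twice continuously differentiable and has a positive derivative on $\R$.
\end{AIb}

Assumption I2 is the conditional stationarity of Athey and Imbens (2006) and Ishihara (2020).
It places no restriction on serial dependence, so individuals may change ranks within their cohort.
The substantive content of (\ref{model}) is that one schedule $m_t$ applies to all ages and one function $h$ applies to all cohorts.
An outcome supported on another open interval can first be mapped onto $\R$.

\begin{AIc}
$m_1=h_1=\id$.
\end{AIc}

This only fixes the units of the latent variables.
We can always achieve it by replacing $(m_t,h_x,U_t)$ with $(m_tm_1^{-1},\,m_1h_xh_1^{-1}m_1^{-1},\,m_1h_1(U_t))$.
The replacement does not affect the period effects $m_tm_s^{-1}$, nor the counterfactual distribution $G_ch_x^{-1}m_t^{-1}$ of cohort $c$ at any age $x$ in any period $t$.

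We call $(m_t,h_x,G_c)_{t,x,c}$ a \emph{structure}.
It is \emph{identified} if no other structure satisfying Assumptions I1--I3 generates the same functions $F_{x,t}=G_{t-x}h_x^{-1}m_t^{-1}$.

Let $b_x\equiv h_{x+1}h_x^{-1}$ be the effect of aging from $x$ to $x+1$.
Matching the quantiles of a cohort in consecutive periods removes $G_c$:
\begin{equation}
S_{x,t}\equiv F_{x+1,t+1}^{-1}F_{x,t}=m_{t+1}b_xm_t^{-1},\qquad x<A,\ t<T. \label{S}
\end{equation}
Take any sequence $\mathbf x=(x_1,\dots,x_{T-2})$ of ages below $A$, not necessarily consecutive, and put $b_{\mathbf x}\equiv b_{x_{T-2}}\cdots b_{x_1}$.
Then
\begin{align*}
W_{\mathbf x}&\equiv S_{x_{T-2},T-2}\cdots S_{x_1,1}=m_{T-1}b_{\mathbf x},\\
W^+_{\mathbf x}&\equiv S_{x_{T-2},T-1}\cdots S_{x_1,2}=m_{T}b_{\mathbf x}m_2^{-1}.
\end{align*}
The \emph{contrasts} are the observable maps $W_{\mathbf x'}^{-1}W_{\mathbf x}=b_{\mathbf x'}^{-1}b_{\mathbf x}$, and $\Gamma$ denotes the group they generate.
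Two shorter sequences of equal length also give a contrast, because we can append the same ages to both.
In particular, $S_{x',1}^{-1}S_{x,1}$ is a contrast.

A \emph{word} $w$ is a formula that composes finitely many contrasts.
We use the same letter for the element of $\Gamma$ that it represents.
Let $w^+$ be the same formula with each $W_{\mathbf x}$ replaced by $W_{\mathbf x}^+$.
Both maps are observable, and
\begin{equation}
m_2\,w=w^+m_2. \label{conj}
\end{equation}
If (\ref{conj}) determines $m_2$, the rest of the structure follows from
\begin{equation}
b_x=m_2^{-1}S_{x,1},\quad m_{t+1}=S_{1,t}m_tb_1^{-1},\quad h_{x+1}=b_xh_x,\quad G_{t-x}=F_{x,t}m_th_x. \label{rest}
\end{equation}

To see how it can, suppose that the curves $S_{1,1}$ and $S_{2,1}$ meet at a single point $p$.
By (\ref{conj}), the curves $S_{1,2}$ and $S_{2,2}$ also meet at a single point $p^+$, and $m_2(p)=p^+$.
The crossing marks the same latent level in two periods, which is the information that a stayer would supply.
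Equation (\ref{conj}) then gives $m_2(w(p))=w^+(p^+)$ for every word $w$.
In general, these curves need not cross and the points $w(p)$ need not be dense.
The next assumption nevertheless yields an exact criterion.

\begin{AId}
Every element of $\Gamma$ other than the identity has finitely many fixed points, possibly none.
\end{AId}

Assumption I4 prevents two distinct curves from meeting infinitely often.
It holds if, on some scale, the $b_x$ are real analytic and are built from polynomials, exponentials, and logarithms.
In that case each set of fixed points is a finite union of points and intervals (Wilkie, 1996), and analyticity excludes intervals.
It also holds if the $b_x$ are conjugate to analytic diffeomorphisms of a compact interval.
The researcher does not need to know the scale or the form of the $b_x$.

\begin{Theorem}
Suppose that Assumptions I1--I3 hold.
\begin{enumerate}
\item[(i)] The structures that generate the observed distributions correspond one-to-one, through $\tilde m_2=m_2\theta$, to the maps $\theta\in\mathcal D$ that commute with every contrast.
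\item[(ii)] Under Assumption I4, the structure is identified if and only if some two contrasts do not commute.
\item[(iii)] Under Assumption I4, if the contrasts have no common fixed point, then identification fails if and only if there is a $\lambda\in\mathcal H$ such that $\lambda w\lambda^{-1}$ is a translation for every contrast $w$.
\end{enumerate}
\end{Theorem}

The following sufficient condition does not use Assumption I4.

\begin{Corollary}
Suppose that Assumptions I1--I3 hold, that the contrasts have no common fixed point, and that $\Fix f$ is finite and nonempty for some $f\in\Gamma$.
Then the structure is identified.
In particular, it is identified if two of the curves $S_{1,1},\dots,S_{A-1,1}$ meet in a finite nonempty set and there is no point at which all of them meet.
\end{Corollary}

Two examples show the scope of these results.

\begin{Example}[location--scale aging]
Before normalization, let $h_x(u)=\mu_x+\sigma_xu$, with arbitrary $m_t$ and $G_c$.
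Each $b_x$ is then a line with slope $\sigma_{x+1}/\sigma_x$, and Assumption I4 holds.
The normalization conjugates the $b_x$ by $m_1$, which affects none of our conditions.
A group of increasing affine maps is commutative exactly when it consists of translations or has a common fixed point.

For $T=3$, the structure is therefore identified unless the lines $b_x$ are all parallel or all pass through one point.
For $T\ge4$, a common fixed point $y$ of the contrasts requires all lines to agree at both $y$ and $b_1(y)$.
If the lines are not all parallel, this forces $b_1(y)=y$.
Hence the structure is identified unless $\log\sigma_x$ is linear in $x$ or the $b_x$ share a fixed point.
Identification holds against all structures, including those in which $h_x$ is not affine.

Thus $(A,T)=(4,3)$ and $(A,T)=(3,4)$ can both suffice.
Smaller tables cannot: $\Gamma$ is cyclic when $A=T=3$ and trivial when $A=2$, and two periods leave $m_2$ unrestricted.
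\end{Example}

\begin{Example}[other designs without stayers]
Let $X_t$ be any finitely supported explanatory variable, and let $U_t$ be stationary given $(X_1,\dots,X_T)$.
Consider the moves $j=(x,x')$ that some individuals make at each date.
Their quantile--quantile maps satisfy (\ref{S}) with $b_j=h_{x'}h_x^{-1}$.
Our proofs that $m_t$ is identified use only (\ref{S}), so they apply to the contrasts formed from these moves.
For instance, three education groups that face the same $m_t$ and are observed at two ages can replace four ages.
\end{Example}

\section{Estimation and Inference}

The model remains nonparametric in this section.
We add the following conditions.

\begin{ACa}
The contrasts have no common fixed point.
\end{ACa}

\begin{ACb}
There is a $\lambda\in\mathcal D$ such that $\log(\lambda b_x\lambda^{-1})'$ has finite total variation on $[0,\infty)$ for every $x$.
\end{ACb}

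\begin{ACc}
There are known compact intervals $K$ and $K^+$ of positive length such that $m_2(K)\subset\inte K^+$.
\end{ACc}

\begin{ACd}
We observe independent random samples of sizes $n_{x,t}$ from the distributions $F_{x,t}$, and $n_{x,t}/n\to\omega_{x,t}\in(0,\infty)$.
\end{ACd}

Assumption C1 concerns only observable maps, and holds in every identified case of Example 1.
Assumption C2 holds if, on some unknown scale, each $b_x'$ converges monotonically to a finite positive limit in the upper tail.
Assumption C3 plays the role of a compact parameter space, and $K^+$ may be arbitrarily large.

Estimation rests on the existence of words $w_1,\dots,w_r$ such that, for all $j$,
\begin{equation}
K\subset\bigcup_{l=1}^r w_l(\inte K),\qquad w_j^+(K^+)\subset\inte K^+,\qquad \max_{K^+}\,(w_j^+)'<\tfrac12. \label{cover}
\end{equation}
Given such words, (\ref{conj}) expresses each value of $m_2$ on $K$ as a contraction of another value of $m_2$ on $K$.
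Sullivan (1985) uses covers of this kind to prove the stability of group actions.
Condition (\ref{cover}) looks much stronger than identification, but the two are equivalent.

\begin{Theorem}
Under Assumptions I1--I4 and C1--C3, the structure is identified if and only if some finite list of words satisfies (\ref{cover}).
\end{Theorem}

\subsection{Consistency and Rate of Convergence}

Let $\Theta$ be the set of all $(\tilde m_t,\tilde h_x,\tilde G_c)$ such that $\tilde m_t,\tilde h_x\in\mathcal H$, each $\tilde G_c$ is a continuous and strictly increasing distribution function, $\tilde m_1=\tilde h_1=\id$, and $\tilde m_2(K)\subset K^+$.
Elements of $\Theta$ need not be differentiable.
We write $\tilde F$ for the distributions that an element generates, and $\|\tilde F-F\|\equiv\max_{x,t}\sup_y|\tilde F_{x,t}(y)-F_{x,t}(y)|$.

\begin{Theorem}
Suppose that Assumptions I1--I4 and C1--C3 hold and that the structure is identified.
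For every compact interval $L$, there are constants $M,\delta_0>0$ such that every element of $\Theta$ with $\|\tilde F-F\|\le\delta_0$ satisfies
\[
\max_{t,x,c}\ \sup_L\big(|\tilde m_t-m_t|+|\tilde h_x-h_x|+|\tilde G_c-G_c|\big)\le M\,\|\tilde F-F\|.
\]
\end{Theorem}

Let $\mathbb F_{x,t}$ be the empirical distribution functions.
A \emph{minimum distance estimator} is an element of $\Theta$ that minimizes $\|\tilde F-\mathbb F\|$ to within $1/n$.
Let $\mathcal C_n$ consist of the elements of $\Theta$ such that
\[
\sup_y|\tilde F_{x,t}(y)-\mathbb F_{x,t}(y)|\le\sqrt{\frac{\log(2AT/\alpha)}{2n_{x,t}}}\quad\text{for all }x,t.
\]
Orders in probability refer to outer probability where needed.

\begin{Corollary}
Under Assumptions I1--I3, C3, and C4, the set $\mathcal C_n$ contains the true structure with probability at least $1-\alpha$, for every $n$.
If the conditions of Theorem 3 also hold, then every minimum distance estimator and all elements of $\mathcal C_n$ are within $O_p(n^{-1/2})$ of $(m_t,h_x,G_c)$, uniformly on each compact interval.
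\end{Corollary}

The constants in Theorem 3 depend on the true structure, and we claim no uniformity near the additive model.
The coverage of $\mathcal C_n$ does hold there.
The next example shows that Assumption C2 cannot be deleted.

\begin{Example}[an irregular tail]
Let $A=4$, $T=3$, $b_1=\id$, $b_2(y)=y+1$, and $b_3(y)=2y-\frac{3}{4\pi}\sin(2\pi y)$.
Because $b_3b_2=b_2^2b_3$, the group $\Gamma$ is not commutative, and each element has the form $g=b_3^{-k}b_2^jb_3^l$ with $k,l\ge0$.
The function $b_3^k(y)-2^ky$ is bounded and analytic, so Assumption I4 holds.
Assumption C1 holds as well, and the structure is identified.

The map $b_3$ fixes $0$ and has a smallest positive fixed point $q<1/2$.
Let $I=(0,q)$.
The interval $g(I)=b_3^{-k}(I+j)$ meets $I$ only when $j=0$, that is, when $g$ is a power of $b_3$.
We can therefore define $\theta\in\mathcal H$ as $gb_3g^{-1}$ on each $g(I)$ and as the identity elsewhere.
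This map commutes with $\Gamma$.
With $K=[0,q]$, Lemma 1 in Appendix 2 yields a second element of $\Theta$ that fits the data exactly, so the conclusion of Theorem 3 fails.
\end{Example}

\subsection{Asymptotic Normality}

Condition (\ref{cover}) also suggests an explicit estimator.
Let $\hat F_{x,t}$ be the convolution of $\mathbb F_{x,t}$ with $N(0,n^{-2})$, which serves only to make it invertible.
Let $\hat w$ and $\hat w^+$ be the words computed from $\hat F$.

First, we select the words.
The \emph{margin} of a list $w_1,\dots,w_r$ is the smallest of
\[
\min_{y\in K}\max_j\dist\big(y,\R\setminus w_j(K)\big),\quad
\min_j\dist\big(w_j^+(K^+),\R\setminus K^+\big),\quad
\tfrac12-\max_j\max_{K^+}\,(w_j^+)'.
\]
It is positive exactly when (\ref{cover}) holds.
We estimate it from $\hat w_j$ and $\hat w_j^+$, replacing the derivative by a difference quotient with step $n^{-1/4}$.
Fix an enumeration of all finite lists, and among the first $n$ lists select the first whose estimated margin exceeds $n^{-1/8}$.
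If there is none, the estimator is defined arbitrarily.

Second, we iterate (\ref{conj}).
For $y\in K$, let the weights $\hat\chi_j(y)$ be proportional to $\dist(y,\R\setminus\hat w_j(K))$ and sum to one.
Starting from a constant function $\psi_0$ with value in $K^+$, define
\begin{equation}
\psi_{k+1}(y)=\sum_{j:\,\hat\chi_j(y)>0}\hat\chi_j(y)\cdot\hat w_j^+\big(\psi_k(\hat w_j^{-1}(y))\big),\qquad y\in K. \label{iter}
\end{equation}
The estimator is $\hat m_2\equiv\psi_{k_n}$, where $k_n=\lceil\log_2n\rceil$.

\begin{Theorem}
Suppose that Assumptions I1--I3, C3, and C4 hold and that some list satisfies (\ref{cover}).
Then $\sqrt n(\hat m_2-m_2)$ converges weakly in $C(K)$ to the centered Gaussian process $\Phi(\mathbb B)$.
Here $\Phi$ is the continuous linear map in (\ref{Phi}), and $\mathbb B_{x,t}=\omega_{x,t}^{-1/2}\,\mathbb U_{x,t}\circ F_{x,t}$ for independent Brownian bridges $\mathbb U_{x,t}$.
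\end{Theorem}

By Theorem 2, this covers every identified structure that satisfies Assumptions I4, C1, and C2.
It also covers all nearby structures, because (\ref{cover}) survives small $C^1$ perturbations of the $F_{x,t}$ on a compact set.
The delta method extends the result to the other components in (\ref{rest}), wherever those formulas use $m_2$ only on $\inte K$.

\subsection{Bootstrap}

The map $\Phi$ involves densities, which the bootstrap avoids.
Let $\hat m_2^*$ be the estimator computed after resampling each cell with replacement, with the selected words held fixed.

\begin{Theorem}
Under the conditions of Theorem 4, the conditional law of $\sqrt n(\hat m_2^*-\hat m_2)$ given the data converges weakly, in probability, to the law of $\Phi(\mathbb B)$.
\end{Theorem}

\section{Stochastic Aging}

Model (\ref{model}) requires aging to transform the latent distribution of every cohort by the same increasing map.
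This generally fails when persistent shocks accumulate.
With panel data, we can instead consider
\begin{equation}
Y_t=m_t(H_t),\qquad H_{t+1}=b(X_t,H_t,\epsilon_{t+1}),\qquad X_t=t-C. \label{markov}
\end{equation}
The law of motion is a nonlinear quantile autoregression, like the persistent component in Arellano, Blundell, and Bonhomme (2017).
We observe the joint distribution of each cohort's outcomes over ages $1,\dots,A$ and periods $1,\dots,T$.
Identification now refers to the following assumptions, which involve no differentiability.

\begin{ASa}
$m_1=\id$, $m_t\in\mathcal H$, and $b_{x,\tau}\equiv b(x,\cdot,\tau)\in\mathcal H$.
For all $x$ and $y$, the map $\tau\mapsto b(x,y,\tau)$ is an increasing bijection from $(0,1)$ onto $\R$.
\end{ASa}

\begin{ASb}
Given $(H_t,C)$, the shock $\epsilon_{t+1}$ is uniform on $(0,1)$.
Given $C$, the support of $H_t$ is $\R$.
\end{ASb}

The initial distribution of each cohort is otherwise unrestricted.
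For individuals of age $x$ in period $t$, the conditional $\tau$-quantile of $Y_{t+1}$, as a function of $Y_t$, is $m_{t+1}b_{x,\tau}m_t^{-1}$.
This is (\ref{S}) with the pair $(x,\tau)$ in place of $x$, and we define the contrasts and $\Gamma$ accordingly.

\begin{Theorem}
Suppose that Assumptions S1 and S2 hold, with $A\ge2$ and $T\ge3$.
\begin{enumerate}
\item[(i)] The functions $(m_t,b)$ fail to be identified if and only if there is a $\lambda\in\mathcal H$ such that $\lambda w\lambda^{-1}(y)-y$ has period one for every contrast $w$.
In particular, they are identified if $\Fix f$ is bounded and nonempty for some $f\in\Gamma$.
\item[(ii)] If $T\ge4$, the identified set is uncountable if and only if
\begin{equation}
\lambda(b(x,y,\tau))=\rho\cdot\lambda(y)+e_x(\tau)\quad\text{for all }x,y,\tau \label{AR}
\end{equation}
for some $\lambda\in\mathcal H$, some $\rho>0$, and some functions $e_x$.
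\item[(iii)] If $T\ge4$ and Assumption I4 holds, then $(m_t,b)$ is identified if and only if no representation (\ref{AR}) exists.
\end{enumerate}
\end{Theorem}

Equation (\ref{AR}) says that $\lambda(H_t)$ is a linear autoregression whose coefficient does not vary with age and whose innovation is independent of the current state.
Apart from periodic cases, any departure from this specification that a change of scale cannot remove separates age from period.
Two ages can suffice, because different quantiles of one transition already generate contrasts.

\section{Conclusion}

We studied a nonseparable model whose explanatory variable is perfectly collinear with time within each cohort.
Its identified set is determined by the maps that commute with a set of observable contrasts.
In the absence of oscillation, the age, period, and cohort effects are identified exactly when the contrasts do not commute, and under our regularity conditions they are then estimable at the rate $\sqrt n$.
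With panel data, a similar characterization holds when aging is random.

The results require a period schedule that is common to all ages and an aging process that is common to all cohorts.
We have not studied efficiency, finite-sample performance, or estimation of model (\ref{markov}).

\section*{Appendix 1: Proofs}

A group of maps \emph{acts freely} if no element other than the identity has a fixed point.
The trivial group counts as cyclic.
We use the following classical results, all proved in Navas (2011, Chapters 2--4).

\begin{description}
\item[(H1)] (H\"older.) Suppose that a group has a total order $\prec$ that is invariant under left and right multiplication. If for all $\kappa\succ\id$ and all $\gamma$ there is an $N\ge1$ with $\kappa^N\succ\gamma$, then the group is commutative.
\item[(H2)] (H\"older.) A subgroup of $\mathcal H$ that acts freely is commutative. If it is not cyclic, there are an isomorphism $\nu$ onto a dense subgroup of $\R$ and a continuous nondecreasing surjection $\varphi:\R\to\R$ such that $\varphi g=\varphi+\nu(g)$ for every element $g$.
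\item[(D)] (Denjoy.) If an orientation-preserving $C^2$ diffeomorphism of the circle has no periodic point, all its orbits are dense.
\item[(K)] (Kopell, 1970.) Let $f$ and $\theta$ be commuting $C^2$ diffeomorphisms of a half-open interval, possibly unbounded. If $f$ has no fixed point in the interior and $\theta$ has one, then $\theta$ is the identity.
\end{description}

We also use two elementary facts.
An increasing bijection that preserves a finite set fixes each of its points.
A map $f\in\mathcal H$ with $f>\id$ is conjugate in $\mathcal H$ to $y\mapsto y+1$.

\begin{proof}[Proof of Theorem 1]
(i) An observationally equivalent structure gives a solution $(\tilde m_t,\tilde b_x)$ of (\ref{S}).
Conversely, given a solution in $\mathcal D$ with $\tilde m_1=\id$, the remaining components must be $\tilde h_1=\id$, $\tilde h_{x+1}=\tilde b_x\tilde h_x$, and $\tilde G_{t-x}=F_{x,t}\tilde m_t\tilde h_x$.
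The last expression depends only on $t-x$, because
\[
F_{x+1,t+1}\tilde m_{t+1}\tilde h_{x+1}=F_{x+1,t+1}S_{x,t}\tilde m_t\tilde h_x=F_{x,t}\tilde m_t\tilde h_x.
\]
This structure satisfies Assumptions I1--I3 and generates $F$.
The claim now follows from Lemma 1.

(ii) Suppose that $\Gamma$ is commutative.
Then any element other than the identity can serve as $\theta$ in (i), and if $\Gamma$ is trivial, any element of $\mathcal D$ can.
Hence the structure is not identified.

Now suppose that $\Gamma$ is not commutative and that some $\theta\in\mathcal D\setminus\{\id\}$ commutes with it.
By (H2) and Assumption I4, some element has a finite nonempty set of fixed points.
Let $I$ be a component of $\R\setminus\Fix\theta$.
By Lemma 2, $\Gamma$ fixes the finite endpoints of $I$, so it preserves $I$.
For each $g\in\Gamma\setminus\{\id\}$, the map $\theta$ preserves the finite set $\Fix g$, and so $\Fix g\subset\Fix\theta$.
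Thus no such $g$ has a fixed point in $I$.
Since $I$ is homeomorphic to $\R$, (H2) shows that $\Gamma$ is commutative, a contradiction.

(iii) Translations commute, which proves one direction.
For the other, let $\Gamma$ be commutative.
For $g\ne\id$, the finite set $\Fix g$ is preserved by $\Gamma$.
It therefore consists of common fixed points and is empty.
Hence $\Gamma$ acts freely.
If $\Gamma$ is cyclic, its generator is conjugate to a translation.

Otherwise, take $\nu$ and $\varphi$ from (H2).
Since $\nu(\Gamma)$ is finitely generated and not cyclic, $\nu(g)/\nu(f)$ is irrational for some $f,g\in\Gamma$.
Then $g$ induces a $C^2$ diffeomorphism without periodic points on the circle $\R/\langle f\rangle$.
By (D), every orbit of $\Gamma$ is dense in $\R$.
The points near which $\varphi$ is not constant form a nonempty closed invariant set, which must be $\R$.
Thus $\varphi\in\mathcal H$, and we take $\lambda=\varphi$.
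\end{proof}

\begin{proof}[Proof of Corollary 1]
By Lemma 2, a map $\theta\in\mathcal D\setminus\{\id\}$ commuting with $\Gamma$ would produce a common fixed point.
Theorem 1(i) gives identification.
For the last statement, the fixed points of $S_{x',1}^{-1}S_{x,1}$ are the points at which $S_{x,1}$ and $S_{x',1}$ meet.
\end{proof}

\begin{proof}[Proof of Theorem 2]
If (\ref{cover}) holds, $w_1^+$ is a contraction of $K^+$.
Hence $w_1$ has a fixed point and is not the identity, and Corollary 1 gives identification.

Conversely, suppose that the structure is identified, so that $\Gamma$ is not commutative.
We have $\log(fg)'=(\log f')\circ g+\log g'$ and $\log(g^{-1})'=-(\log g')\circ g^{-1}$.
The finite variation in Assumption C2 therefore passes to every element of $\lambda\Gamma\lambda^{-1}$, and this group is regular in the sense of Appendix 2.
Apply Lemma 5 to it with $J=\lambda(K)$ and $J'=\lambda m_2^{-1}(K^+)$, and put $w_j=\lambda^{-1}u_j\lambda$.
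The first two parts of (\ref{cover}) follow at once.
With $\zeta=m_2\lambda^{-1}$, we have $w_j^+=\zeta u_j\zeta^{-1}$.
Thus $(w_j^+)'\le\eta\cdot\max_{J'}\zeta'/\min_{J'}\zeta'$ on $K^+$, which is less than $1/2$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Let $\delta=\|\tilde F-F\|$.
We write $\tilde g\approx g$ if, for each compact interval, there are constants $M$ and $\delta_0$, independent of the element of $\Theta$, such that $|\tilde g-g|\le M\delta$ on that interval whenever $\delta\le\delta_0$.
For maps $g\in\mathcal D$ and $\tilde g\in\mathcal H$, this relation is preserved by composition, because $g$ is locally Lipschitz.
It is also preserved by inversion.
Indeed, for $y$ in a compact interval and small $\delta$, monotonicity confines $z=\tilde g^{-1}(y)$ to a fixed compact set, and then $|g(z)-y|=|g(z)-\tilde g(z)|=O(\delta)$.

Since $\tilde F_{x+1,t+1}\tilde S_{x,t}=\tilde F_{x,t}$, we have $|F_{x+1,t+1}\tilde S_{x,t}-F_{x,t}|\le2\delta$.
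The function $F_{x+1,t+1}^{-1}$ is Lipschitz on compact subsets of $(0,1)$, so $\tilde S_{x,t}\approx S_{x,t}$.
Consequently, $\tilde w\approx w$ and $\tilde w^+\approx w^+$ for each fixed word.
Moreover, $\tilde m_2\tilde w=\tilde w^+\tilde m_2$ holds exactly.

Take words satisfying (\ref{cover}), and let $e=\sup_K|\tilde m_2-m_2|$.
For small $\delta$, the intervals $\tilde w_j(K)$ still cover $K$.
Write any $y\in K$ as $\tilde w_j(z)$ with $z\in K$.
Uniformly in $y$,
\begin{align*}
\tilde m_2(y)&=\tilde w_j^+(\tilde m_2(z))=w_j^+(\tilde m_2(z))+O(\delta),\\
m_2(y)&=m_2(w_j(z))+O(\delta)=w_j^+(m_2(z))+O(\delta).
\end{align*}
Both $\tilde m_2(z)$ and $m_2(z)$ lie in $K^+$.
Hence $e\le e/2+O(\delta)$, and $e=O(\delta)$.

For any compact interval $L$, Lemma 4, applied to $\lambda\Gamma\lambda^{-1}$, gives a word $v$ with $v(L)\subset\inte K$.
The identity $\tilde m_2=(\tilde v^+)^{-1}\tilde m_2\tilde v$ extends the bound from $K$ to $L$.
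Thus $\tilde m_2\approx m_2$, and (\ref{rest}) gives the bounds for the other components.
\end{proof}

\begin{proof}[Proof of Corollary 2]
The inequality $P(\sup_y|\mathbb F_{x,t}-F_{x,t}|>s)\le2\exp(-2n_{x,t}s^2)$ of Massart (1990), with a union bound, gives the coverage statement and $\|\mathbb F-F\|=O_p(n^{-1/2})$.
A minimum distance estimator satisfies $\|\tilde F-F\|\le2\|\mathbb F-F\|+1/n$.
Every element of $\mathcal C_n$ satisfies $\|\tilde F-F\|\le\|\mathbb F-F\|+O(n^{-1/2})$.
Theorem 3 applies in both cases.
\end{proof}

\begin{proof}[Proof of Theorem 4]
First, consider a deterministic sequence $\hat F$ such that $\sqrt n(\hat F-F)$ converges locally uniformly to a continuous $B=(B_{x,t})$.
Write $\dot g$ for the locally uniform limit of $\sqrt n(\hat g-g)$.
For increasing homeomorphisms that converge to $C^1$ diffeomorphisms, the mean value theorem shows that the corresponding limits for $fg$ and $g^{-1}$ are
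\[
\dot f\circ g+(f'\circ g)\cdot\dot g\qquad\text{and}\qquad-(\dot g/g')\circ g^{-1}.
\]
Hence, for every word, $\dot w$ and $\dot w^+$ exist, are continuous, and depend linearly and continuously on $B$.

The estimated margin of any fixed list has error $O(n^{-1/4})$.
For large $n$, we therefore select the first list $w_1,\dots,w_r$ with a positive margin.
Every $\psi_k$ then takes values in $K^+$, and $\hat\chi_j$ converges uniformly to its population counterpart $\chi_j$.

Let $v_j=w_j^{-1}$ and $e_k=\sqrt n(\psi_k-m_2)$, and let $\|\cdot\|_K$ be the supremum norm on $K$.
If $\hat\chi_j(y)>0$, then $z=\hat v_j(y)$ lies in $K$.
Since $m_2=w_j^+m_2v_j$,
\begin{align}
\hat w_j^+(\psi_k(z))-m_2(y)={}&(\hat w_j^+-w_j^+)(\psi_k(z))+\big[w_j^+(\psi_k(z))-w_j^+(m_2(z))\big]\nonumber\\
&+\big[w_j^+m_2(z)-w_j^+m_2(v_j(y))\big]. \label{dec}
\end{align}
Thus $\|e_{k+1}\|_K\le\|e_k\|_K/2+M$ for a constant $M$.
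As $\|e_0\|_K\le\sqrt n\,|K^+|$, where $|\cdot|$ denotes length, we obtain $\|e_k\|_K\le|K^+|+2M$ for all $k\ge k_n/2$.

Define
\begin{align*}
R(y)&=\sum_j\chi_j(y)\cdot\big[\dot w_j^+(m_2v_j(y))+(w_j^+m_2)'(v_j(y))\cdot\dot v_j(y)\big],\\
(\Lambda e)(y)&=\sum_{j:\,\chi_j(y)>0}\chi_j(y)\cdot(w_j^+)'(m_2v_j(y))\cdot e(v_j(y)).
\end{align*}
Let $\hat\Lambda$ be $\Lambda$ with $\hat\chi_j$ and $\hat v_j$ in place of $\chi_j$ and $v_j$.
Both operators have norm at most $1/2$ on $C(K)$, and uniform continuity gives $\hat\Lambda e\to\Lambda e$ for each fixed $e\in C(K)$.
By (\ref{dec}), $e_{k+1}=R+\hat\Lambda e_k+o(1)$, uniformly on $K$ and in $k\ge k_n/2$.
Put
\begin{equation}
\Phi(B)\equiv\sum_{l=0}^\infty\Lambda^lR. \label{Phi}
\end{equation}
This map is linear and continuous, and $\Phi(B)=R+\hat\Lambda\Phi(B)+o(1)$.
Subtracting,
\[
\|e_{k+1}-\Phi(B)\|_K\le\tfrac12\|e_k-\Phi(B)\|_K+o(1)
\]
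uniformly in $k\ge k_n/2$.
Therefore $e_{k_n}\to\Phi(B)$.

We return to the sample.
By Donsker's theorem, $\sqrt n(\mathbb F-F)$ converges weakly to $\mathbb B$.
The convolution changes this process by $o_p(1)$ on compact sets, because the process is asymptotically equicontinuous and $F$ is locally Lipschitz.
The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) now gives
\begin{equation}
\sqrt n(\hat m_2-m_2)=\Phi\big(\sqrt n(\hat F-F)\big)+o_p(1), \label{lin}
\end{equation}
and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem 5]
Let $\hat F^*$ be the smoothed bootstrap distribution functions.
Given the data, $\sqrt n(\hat F^*-\hat F)$ converges weakly to $\mathbb B$ in probability.
This follows from the bootstrap version of Donsker's theorem (van der Vaart and Wellner, 1996, Theorem 3.6.1), with the smoothing handled as above.
Hence $\sqrt n(\hat F^*-F)$ converges unconditionally to a sum of two independent copies of $\mathbb B$.
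The preceding proof then gives (\ref{lin}) for $\hat m_2^*$ and $\hat F^*$.
Subtraction yields $\sqrt n(\hat m_2^*-\hat m_2)=\Phi(\sqrt n(\hat F^*-\hat F))+o_p(1)$, and $\Phi$ is linear and continuous.
\end{proof}

\begin{proof}[Proof of Theorem 6]
By continuity and full support, the data determine the maps $m_{t+1}b_{x,\tau}m_t^{-1}$.
Conversely, take any $(\tilde m_t,\tilde b_{x,\tau})$ in $\mathcal H$ with $\tilde m_1=\id$ that reproduces these maps.
With $\tilde H_t=\tilde m_t^{-1}(Y_t)$ and the same shocks, it satisfies (\ref{markov}) and Assumptions S1 and S2.
By Lemma 1, the identified set is therefore in bijection with the group $Z$ of maps in $\mathcal H$ that commute with $\Gamma$.

Put $a=b_{1,1/2}$.
For each $y$, the value $a^{-1}b_{1,\tau}(y)$ ranges over $\R$ as $\tau$ varies.
Thus $\Gamma$ is transitive, and its only invariant sets are $\emptyset$ and $\R$.
Since $\Fix\theta$ is invariant for $\theta\in Z$, the group $Z$ acts freely.

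(i) The group $Z$ is nontrivial if and only if it contains a map $\theta>\id$, that is, a conjugate of $y\mapsto y+1$.
A map $g$ commutes with $y\mapsto y+1$ if and only if $g(y)-y$ has period one.
In that case, $\Fix g$ is empty or unbounded.

(ii) Under (\ref{AR}), every contrast is a translation on the scale $\lambda$, so $Z$ is uncountable.
Conversely, let $Z$ be uncountable, and apply (H2) to $Z$ to obtain $\nu$ and $\varphi$.
Fix $w\in\Gamma$ and $y,y'\in\R$.
If $\theta\in Z$ and $\nu(\theta)>\varphi(y')-\varphi(y)$, then $\theta(y)>y'$, and so
\[
\varphi w(y')\le\varphi w\theta(y)=\varphi\theta w(y)=\varphi w(y)+\nu(\theta).
\]
Because $\nu(Z)$ is dense, $\varphi w(y')-\varphi w(y)\le\varphi(y')-\varphi(y)$.
Exchanging $y$ and $y'$ shows that $\varphi w-\varphi$ is constant.
The set of points near which $\varphi$ is constant is therefore $\Gamma$-invariant, and so it is empty.
Thus $\lambda=\varphi$ belongs to $\mathcal H$, and on this scale $\Gamma$ consists of translations.

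We work on this scale.
The maps $g=a^{-1}b_{1,\tau}$ comprise all translations.
Since $T\ge4$, the map $a^{-1}ga=(aa)^{-1}b_{1,\tau}a$ is a contrast, and hence a translation.
It follows that $a^{-1}(y+s)-a^{-1}(y)$ does not depend on $y$, for any $s$.
A continuous function with this property is affine.
Each $b_{x,\tau}$ is $a$ composed with a translation, which gives (\ref{AR}).

(iii) Suppose that identification fails.
By (i) and Assumption I4, $\Gamma$ acts freely, and by (H2) it is commutative.
Then $Z$ contains the uncountable group $\Gamma$, and (ii) gives (\ref{AR}).
The converse is part of (ii).
\end{proof}

\section*{Appendix 2: Auxiliary Lemmas}

\begin{Lemma}
Let $\mathcal G$ be $\mathcal D$ or $\mathcal H$.
Let $m_1=\id,m_2,\dots,m_T$ and a family $(b_j)$ belong to $\mathcal G$.
Consider the solutions in $\mathcal G$, with $\tilde m_1=\id$, of
\[
\tilde m_{t+1}\tilde b_j\tilde m_t^{-1}=m_{t+1}b_jm_t^{-1}\quad\text{for all $j$ and $t<T$}.
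\]
The assignment $\theta=m_2^{-1}\tilde m_2$ is a bijection from these solutions onto the maps in $\mathcal G$ that commute with all contrasts.
\end{Lemma}

\begin{proof}
Put $\phi_t=m_t^{-1}\tilde m_t$ and $\theta_t=\phi_{t+1}\phi_t^{-1}$, so that $\theta_1=\theta$.
Choosing $\tilde m_2,\dots,\tilde m_T$ is equivalent to choosing $\theta_1,\dots,\theta_{T-1}$.
The equations state that $\tilde b_j=\phi_{t+1}^{-1}b_j\phi_t$ for all $t<T$.
The right-hand side is independent of $t$ if and only if
\[
\theta_{t+1}=b_j\theta_tb_j^{-1}\quad\text{for all $j$ and $t\le T-2$}.
\]
Given $\theta$, this recursion has at most one solution.
It has one if and only if $b_{\mathbf j}\theta b_{\mathbf j}^{-1}=b_{\mathbf j'}\theta b_{\mathbf j'}^{-1}$ for all sequences $\mathbf j,\mathbf j'$ of the same length, at most $T-2$.
This says that $\theta$ commutes with every $b_{\mathbf j'}^{-1}b_{\mathbf j}$.
\end{proof}

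\begin{Lemma}
Suppose that $\theta\in\mathcal D\setminus\{\id\}$ commutes with a group $\Gamma\subset\mathcal D$, and that $\Fix f$ is finite and nonempty for some $f\in\Gamma$.
Then the boundary $E$ of $\Fix\theta$ is nonempty and consists of common fixed points of $\Gamma$.
\end{Lemma}

\begin{proof}
The map $\theta$ preserves $\Fix f$, and so fixes each of its points.
Thus $\Fix\theta$ is neither empty nor $\R$, and $E\ne\emptyset$.
Suppose that $p\in E$ and $f(p)\ne p$.
The component $I$ of $\R\setminus\Fix f$ that contains $p$ has a finite endpoint, and both maps preserve $I$.
Applying (K) to $I$ together with that endpoint gives $\theta=\id$ on $I$, which contradicts $p\in E$.
Hence $E\subset\Fix f$.
The set $E$ is then finite and preserved by $\Gamma$, so $\Gamma$ fixes each of its points.
\end{proof}

We call a group $\Gamma\subset\mathcal D$ \emph{regular} if it is not commutative, has no common fixed point, satisfies Assumption I4, and $\log g'$ has finite variation on $[0,\infty)$ for all $g\in\Gamma$.
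Every orbit of such a group is unbounded above, since a finite supremum would be a common fixed point.
The next lemma produces elements close to the identity by conjugation, a device familiar from Nakai (1994).

\begin{Lemma}
Let $\Gamma$ be regular and $L$ a compact interval.
There are $\kappa_k\in\Gamma$ such that $\kappa_k>\id$ on $L$, and $\kappa_k\to\id$ and $\kappa_k'\to1$ uniformly on $L$.
\end{Lemma}

\begin{proof}
Write $f\prec g$ if $f(y)<g(y)$ for all large $y$.
By Assumption I4 this is a total order, and it is invariant on both sides.
By (H1), there are $\kappa,\gamma\in\Gamma$ with
\begin{equation}
\id\prec\kappa^N\prec\gamma\quad\text{for all }N\ge1. \label{inf}
\end{equation}
Let $y_0=\min L$.
Conjugation preserves (\ref{inf}), and the orbit of $y_0$ is unbounded above.
We may therefore assume that $\gamma>\id$ on $[y_0,\infty)$, so that $\gamma^k(y_0)\to\infty$.

For each $g\in\Gamma$, the limit $g'(\infty)\in(0,\infty)$ exists and equals $\lim_{y\to\infty}g(y)/y$.
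By (\ref{inf}), $1\le\kappa'(\infty)^N\le\gamma'(\infty)$ for all $N$, so $\kappa'(\infty)=1$.
For fixed $N$, the mean value theorem then gives, as $z\to\infty$,
\[
\gamma(z)-z>\kappa^N(z)-z=(N+o(1))\cdot(\kappa(z)-z).
\]
Hence $(\kappa(z)-z)/(\gamma(z)-z)\to0$.

Define $\kappa_k=\gamma^{-k}\kappa\gamma^k$, and for $y\in L$ put $z=\gamma^k(y)$.
For large $k$, we have $y<\kappa_k(y)<\gamma(y)$ throughout $L$.
Let $V$ be the variation of $\log\gamma'$ on $[y_0,\infty)$.
The intervals $\gamma^i([y,\gamma(y)])$, $i\ge0$, have disjoint interiors, so $\log(\gamma^k)'$ oscillates by at most $V$ on $[y,\gamma(y)]$.
Therefore, uniformly on $L$,
\[
\frac{\kappa_k(y)-y}{\gamma(y)-y}\le e^V\,\frac{\kappa(z)-z}{\gamma(z)-z}\to0.
\]
Finally, differentiating $\gamma^k\kappa_k=\kappa\gamma^k$ gives
\[
\log\kappa_k'(y)=\log\kappa'(z)+\sum_{i=0}^{k-1}\big[\log\gamma'(\gamma^i(y))-\log\gamma'(\gamma^i\kappa_k(y))\big].
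\]
The first term and each fixed term of the sum tend to zero uniformly.
The terms with $i\ge i_0$ are together bounded by the variation of $\log\gamma'$ on $[\gamma^{i_0}(y_0),\infty)$, which vanishes as $i_0\to\infty$.
\end{proof}

\begin{Lemma}
Let $\Gamma$ be regular.
For every compact interval $L$ and every nonempty open interval $O$, some $v\in\Gamma$ satisfies $v(L)\subset O$.
\end{Lemma}

\begin{proof}
First, every orbit is dense.
Given $y$ and $o_1<o_2$, Lemma 3 provides $\kappa\in\Gamma$ with $0<\kappa-\id<o_2-o_1$ on a compact interval containing all three points.
The increasing sequence $\kappa^i(y)$, $i\in\mathbb Z$, leaves that interval at both ends.
If $i$ is the last index with $\kappa^i(y)\le o_1$, then $o_1<\kappa^{i+1}(y)\le\kappa(o_1)<o_2$.

By (H2), some $f\ne\id$ has a fixed point, and by Assumption I4 it has a largest one, $q$.
Replacing $f$ by its inverse if necessary, we have $f<\id$ on $(q,\infty)$.
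Choose $g_1,g_2\in\Gamma$ with $g_1(\min L)>q$ and $g_2(q)\in O$.
The intervals $f^kg_1(L)$ shrink to $q$, so $v=g_2f^kg_1$ works for large $k$.
\end{proof}

\begin{Lemma}
Let $\Gamma$ be regular, let $J\subset\inte J'$ be compact intervals of positive length, and let $\eta>0$.
There are finitely many $u_j\in\Gamma$ such that $J\subset\bigcup_ju_j(\inte J)$, $u_j(J')\subset\inte J'$, and $u_j'\le\eta$ on $J'$.
\end{Lemma}

\begin{proof}
First, we find one contraction.
This step is a version of the theorem of Sacksteder (1965), and the use of random compositions follows Deroin, Kleptsyn, and Navas (2007).
By Lemma 4, there are $f_0,f_1\in\Gamma$ that map $J'$ into disjoint subintervals of $\inte J$.
For each $k$, the $2^k$ intervals $f_{s_k}\cdots f_{s_1}(J')$, with $s_i\in\{0,1\}$, are disjoint subsets of $J'$.
If the $s_i$ are independent fair coin tosses, the expectation of $\sum_{k\ge0}|f_{s_k}\cdots f_{s_1}(J')|$ is thus at most $2|J'|$.
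Fix a sequence for which the sum is finite.

Since $\log f_0'$ and $\log f_1'$ are Lipschitz on $J'$, the oscillation of $\log(f_{s_k}\cdots f_{s_1})'$ on $J'$ is bounded by a multiple of that sum.
The lengths of the images tend to zero, so the derivatives tend to zero uniformly on $J'$.
We obtain $f\in\Gamma$ with $f(J')\subset\inte J$ and $f'\le1/2$ on $J'$.
Let $p\in\inte J$ be its fixed point in $J'$, and put $\rho=f'(p)$.
Because $\sum_i|f^i(J')|<\infty$, the same argument gives $D\ge1$ such that
\begin{equation}
D^{-1}\rho^i\le(f^i)'\le D\rho^i\quad\text{on $J'$, for all }i\ge0. \label{dist}
\end{equation}

Next, we move copies of this contraction across $J$.
Let $\Delta=\dist(J,\R\setminus J')$ and $d=\dist(p,\R\setminus J)$.
Fix a positive integer $l$, and then a positive integer $N$, such that
\[
2D^2\rho^l\le\eta,\qquad 2D^2\rho^l|J'|<\Delta,\qquad N\ge2D^2\rho^{-l-1}|J'|/d.
\]
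Apply Lemma 3 with $L=J'$, and take $\kappa=\kappa_k$ with $k$ so large that
\[
\kappa(p)\in f^{l+1}(\inte J)\qquad\text{and}\qquad\tfrac12\le(\kappa^j)'\le2\ \text{ on $J$ for all }|j|\le N.
\]
Put $\varepsilon=\kappa(p)-p>0$.
The nested intervals $f^i(\inte J)$ shrink to $p$, so there is a largest $i\ge1$ with $\kappa(p)\in f^{i+l}(\inte J)$.
Since $\kappa(p)\notin f^{i+l+1}(\inte J)$, (\ref{dist}) gives $\varepsilon\ge D^{-1}\rho^{i+l+1}d$.
Hence
\[
|f^i(J)|\le D\rho^i|J'|\le N\varepsilon/2.
\]
The intervals $\kappa^j([p,\kappa(p)])$, $-N\le j<N$, are adjacent and have length at least $\varepsilon/2$.
They therefore cover $[p-N\varepsilon/2,\,p+N\varepsilon/2]$, which contains $f^i(J)$.
Because $[p,\kappa(p)]\subset f^{i+l}(\inte J)$, the maps
\[
u_j=f^{-i}\kappa^jf^{i+l},\qquad-N\le j<N,
\]
satisfy $J\subset\bigcup_ju_j(\inte J)$.
Discard those for which $u_j(J)$ does not meet $J$.

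For each remaining $j$, the interval $\kappa^jf^{i+l}(J')$ meets $f^i(J)$ and has length at most $2D\rho^{i+l}|J'|<D^{-1}\rho^i\Delta$.
By (\ref{dist}), both components of $f^i(J'\setminus J)$ have length at least $D^{-1}\rho^i\Delta$.
Thus $\kappa^jf^{i+l}(J')\subset f^i(\inte J')$, that is, $u_j(J')\subset\inte J'$.
On $f^i(J')$ we have $(f^{-i})'\le D\rho^{-i}$.
The chain rule now gives $u_j'\le D\rho^{-i}\cdot2\cdot D\rho^{i+l}\le\eta$ on $J'$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Arellano, M., R. Blundell, and S. Bonhomme (2017): ``Earnings and Consumption Dynamics: A Nonlinear Panel Data Framework,'' \emph{Econometrica}, 85, 693--734.

Athey, S., and G. W. Imbens (2006): ``Identification and Inference in Nonlinear Difference-in-Differences Models,'' \emph{Econometrica}, 74, 431--497.

Beutner, E., S. Reese, and J.-P. Urbain (2017): ``Identifiability Issues of Age--Period and Age--Period--Cohort Models of the Lee--Carter Type,'' \emph{Insurance: Mathematics and Economics}, 75, 117--125.

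Borusyak, K., X. Jaravel, and J. Spiess (2024): ``Revisiting Event-Study Designs: Robust and Efficient Estimation,'' \emph{Review of Economic Studies}, 91, 3253--3285.

Browning, M., I. Crawford, and M. Knoef (2012): ``The Age-Period Cohort Problem: Set Identification and Point Identification,'' cemmap working paper.

Chen, Z. (2026): ``Changes-in-Changes with a Continuous Treatment,'' arXiv:2612.32154.

Chernozhukov, V., I. Fern\'andez-Val, S. Hoderlein, H. Holzmann, and W. Newey (2015): ``Nonparametric Identification in Panels Using Quantiles,'' \emph{Journal of Econometrics}, 188, 378--392.

Deroin, B., V. Kleptsyn, and A. Navas (2007): ``Sur la dynamique unidimensionnelle en r\'egularit\'e interm\'ediaire,'' \emph{Acta Mathematica}, 199, 199--262.

D'Haultf\oe uille, X., and P. F\'evrier (2015): ``Identification of Nonseparable Triangular Models with Discrete Instruments,'' \emph{Econometrica}, 83, 1199--1210.

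D'Haultf\oe uille, X., S. Hoderlein, and Y. Sasaki (2023): ``Nonparametric Difference-in-Differences in Repeated Cross-Sections with Continuous Treatments,'' \emph{Journal of Econometrics}, 234, 664--690.

Ekeland, I., J. J. Heckman, and L. Nesheim (2004): ``Identification and Estimation of Hedonic Models,'' \emph{Journal of Political Economy}, 112, S60--S109.

Heckman, J. J., L. Lochner, and C. Taber (1998): ``Explaining Rising Wage Inequality,'' \emph{Review of Economic Dynamics}, 1, 1--58.

Heckman, J. J., and R. Robb (1985): ``Using Longitudinal Data to Estimate Age, Period and Cohort Effects in Earnings Equations,'' in \emph{Cohort Analysis in Social Research}, Springer.

Hoderlein, S., and H. White (2012): ``Nonparametric Identification in Nonseparable Panel Data Models with Generalized Fixed Effects,'' \emph{Journal of Econometrics}, 168, 300--314.

Hunt, A., and D. Blake (2020): ``Identifiability in Age/Period/Cohort Mortality Models,'' \emph{Annals of Actuarial Science}, 14, 500--536.

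Ishihara, T. (2020): ``Identification and Estimation of Time-Varying Nonseparable Panel Data Models without Stayers,'' \emph{Journal of Econometrics}, 215, 184--208; arXiv:1712.09222.

Juhn, C., K. M. Murphy, and B. Pierce (1993): ``Wage Inequality and the Rise in Returns to Skill,'' \emph{Journal of Political Economy}, 101, 410--442.

Kopell, N. (1970): ``Commuting Diffeomorphisms,'' \emph{Proceedings of Symposia in Pure Mathematics}, 14, 165--184.

Kuang, D., B. Nielsen, and J. P. Nielsen (2008): ``Identification of the Age-Period-Cohort Model and the Extended Chain-Ladder Model,'' \emph{Biometrika}, 95, 979--986.

Mason, K. O., W. M. Mason, H. H. Winsborough, and W. K. Poole (1973): ``Some Methodological Issues in Cohort Analysis of Archival Data,'' \emph{American Sociological Review}, 38, 242--258.

Massart, P. (1990): ``The Tight Constant in the Dvoretzky--Kiefer--Wolfowitz Inequality,'' \emph{Annals of Probability}, 18, 1269--1283.

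McKenzie, D. J. (2006): ``Disentangling Age, Cohort and Time Effects in the Additive Model,'' \emph{Oxford Bulletin of Economics and Statistics}, 68, 473--495.

Nakai, I. (1994): ``Separatrices for Nonsolvable Dynamics on $\mathbb C,0$,'' \emph{Annales de l'Institut Fourier}, 44, 569--599.

Navas, A. (2011): \emph{Groups of Circle Diffeomorphisms}, University of Chicago Press.

Sacksteder, R. (1965): ``Foliations and Pseudogroups,'' \emph{American Journal of Mathematics}, 87, 79--102.

Schulhofer-Wohl, S. (2018): ``The Age-Time-Cohort Problem and the Identification of Structural Parameters in Life-Cycle Models,'' \emph{Quantitative Economics}, 9, 643--658.

Sullivan, D. (1985): ``Quasiconformal Homeomorphisms and Dynamics II,'' \emph{Acta Mathematica}, 155, 243--260.

Torgovitsky, A. (2015): ``Identification of Nonseparable Models Using Instruments with Small Support,'' \emph{Econometrica}, 83, 1185--1197.

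van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

Wilkie, A. J. (1996): ``Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function,'' \emph{Journal of the American Mathematical Society}, 9, 1051--1094.

\endgroup

\end{document}
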